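\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Complete Pareto solution of tropical optimization problems in subcubic time for two criteria and in almost optimal time for more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the tropical optimization problem of simultaneously minimizing $m$ functions $\bm{x}^{-}\bm{A}_{k}\bm{x}$, which arises when $n$ alternatives are rated from pairwise comparisons under $m$ criteria. For $m=2$, Krivulin described the Pareto frontier and all Pareto-optimal solutions at a cost of $O(n^{5})$ operations, and a recent algorithm for parametric cycle means yields the frontier in $O(n^{4})$. We compute the complete solution deterministically in $n^{3}(\log n)^{O(1)}$ operations over a general idempotent semifield, and in truly subcubic time over the reals. For every fixed $m\geq3$, we compute it in $n^{m+o(1)}$ operations, and this exponent is the best possible for an explicit description of the frontier. The matrix that generates the solutions is obtained in a factored form valid on the whole frontier, which gives any Pareto-optimal vector in $n^{2}(\log n)^{O(1)}$ operations. The proof combines an elimination of indices that works for all parameter values at once with a nearly linear algorithm for multiplying tropical polynomial functions in several variables. We also show that the frontier for two criteria is at least as hard to find as a triangle of maximum weight.
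\end{abstract}

\section{Introduction}

Tropical optimization deals with extremal problems over semirings whose addition is idempotent. One of its attractions is that it often gives all solutions of a problem in a single formula. Background on the underlying algebra can be found in \cite{Butkovic2010}.

An established application is the rating of alternatives from pairwise comparisons. This problem is traditionally handled by the eigenvector method of \cite{Saaty1977}, and tropical counterparts of the method are studied in \cite{Elsner2004,Gursoy2013}. With $n$ alternatives and $m$ criteria, approximation in the log-Chebyshev metric leads to a tropical problem with $m$ objectives, given by matrices of order $n$.

For $m=2$, the main theorem of Krivulin \cite{Krivulin2020} describes the Pareto frontier and all Pareto-optimal solutions. The description takes $O(n^{5})$ operations, after which a Kleene star has to be calculated at each point of interest on the frontier. Constraints are added in \cite{Krivulin2021,Krivulin2022}. For more criteria, the papers \cite{Krivulin2022Application,Krivulin2026} find the max-ordering and lexicographic optima. A direct extension of the trace expansion in \cite{Krivulin2020} to $m$ criteria would take $O(n^{m+3})$ operations.

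The frontier lies on the boundary of the set of parameters for which a certain weighted digraph has no positive cycle. Such sets are examined in \cite{Joswig2019,Zorzenon2021}. The closest algorithmic result that we know is due to Nishida \cite{Nishida2026}. It finds the minimum cycle mean as a function of one parameter in $O((e+n\log n)n^{2})$ time, when there are $e$ arcs whose costs have bounded integer slopes. Applied to the arcs of two matrices, with slope $0$ for one and $1$ for the other, it gives the bi-objective frontier in $O(n^{4})$ time.

In this paper, we obtain the complete solution for $m=2$ in $n^{3}(\log n)^{O(1)}$ operations under the assumptions of \cite{Krivulin2020}. We also reduce the problem to tropical matrix multiplication. The recent subcubic algorithms for that product \cite{Alman2026,Chan2026,Essayag2026} then bring the exponent below $3$ over the reals. For each fixed $m\geq3$, our method takes $n^{m+o(1)}$ operations, which matches the worst-case size of the frontier up to the factor $n^{o(1)}$.

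The method repeatedly replaces a matrix of tropical polynomials by a smaller matrix of higher degree. It borrows the idea of hub sets from shortest path algorithms \cite{Ullman1991,Zwick2002,Karczmarz2021}. Calculating with polynomials only up to equality of functions is the idea of polytope propagation \cite{Pachter2004}. What we add is a choice of hubs that serves all parameter values at once, and a multiplication of polynomial functions in time nearly linear in the number of possible exponents. The multiplication is built on known methods of integer programming and parametric search, which are credited where they are used.

Section~\ref{S-DP} recalls the decision problem, and Section~\ref{S-AD} collects the algebra, including the identities behind the elimination. Section~\ref{S-MP} deals with the multiplication of polynomials. The main result is proved in Section~\ref{S-MO}. Section~\ref{S-EX} gives examples that bound the complexity from below, and Section~\ref{S-AP} returns to the decision problem and adds constraints.

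\section{Multi-criteria decision problems}
\label{S-DP}

A pairwise comparison matrix $\bm{A}=(a_{ij})$ is positive and reciprocal, that is, $a_{ij}a_{ji}=1$. A positive vector of scores $\bm{x}$ reproduces the comparisons exactly if $a_{ij}=x_{i}/x_{j}$ for all $i,j$. By reciprocity, the log-Chebyshev error of $\bm{x}$ is
\begin{equation*}
\max_{i,j}\left|\log a_{ij}-\log(x_{i}/x_{j})\right|
=
\log\max_{i,j}a_{ij}x_{j}/x_{i}.
\end{equation*}
Comparisons under $m$ criteria give matrices $\bm{A}_{k}=(a_{ij}^{(k)})$ and the problem
\begin{equation}
\text{minimize}\quad
\Bigl(\max_{i,j}a_{ij}^{(1)}x_{j}/x_{i},\ \ldots,\ \max_{i,j}a_{ij}^{(m)}x_{j}/x_{i}\Bigr).
\label{P-decision}
\end{equation}

We call a vector $\bm{\alpha}=(\alpha_{1},\ldots,\alpha_{m})$ \emph{feasible} if some $\bm{x}$ makes the $k$th objective at most $\alpha_{k}$ for every $k$. The minimal feasible vectors form the Pareto frontier, and the corresponding vectors $\bm{x}$ are Pareto-optimal. A complete solution describes both sets.

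Throughout, $m\geq2$ is fixed, $n\geq2$, and the constants in asymptotic notation may depend on $m$.

\section{Algebraic definitions and preliminary results}
\label{S-AD}

\subsection{Idempotent semifield}

As in \cite{Krivulin2020}, let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a linearly ordered idempotent semifield with rational powers. Its nonzero elements form a divisible ordered Abelian group under $\otimes$, which we take to be nontrivial, and $\oplus$ is the maximum. The main examples are the max-algebra $\mathbb{R}_{\max,\times}$ and its image under the logarithm, the max-plus algebra $\mathbb{R}_{\max,+}$.

A multiplication, inversion or comparison in $\mathbb{X}$ counts as one operation. Auxiliary rational numbers are handled at their bit cost, and taking a rational power costs the bit length of the exponent.

It is enough to justify algorithms of this kind over $\mathbb{R}_{\max,+}$. To see this, fix the size of the input and the positions of its zero entries, and regard the real constant $1$ as one more input, which may be any positive number. An algorithm stopped at its time bound is then a finite decision tree whose tests and outputs are rational linear forms in the inputs. Its termination and correctness are expressed by a first-order sentence about ordered Abelian groups, and all nontrivial divisible ordered Abelian groups satisfy the same sentences \cite[Section~3.1]{Marker2002}.

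Accordingly, the proofs are written over $\mathbb{R}_{\max,+}$, where $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. Expressions containing $+$, $-$ or the inner product $\langle\cdot,\cdot\rangle$, and all estimates of size and cost, are in ordinary arithmetic.

\subsection{Matrices and vector inequalities}

Matrix operations use $\oplus$ and $\otimes$, and $\bm{I}$ is the identity matrix. A vector is regular if none of its entries is $\mathbb{0}$. For a regular column $\bm{x}$, we write $\bm{x}^{-}$ for the row of inverse entries. For a matrix $\bm{W}$ of order $n$, put
\begin{equation*}
\Tr\bm{W}=\bigoplus_{k=1}^{n}\tr\bm{W}^{k},
\qquad
\bm{W}^{\ast}=\bigoplus_{k=0}^{n-1}\bm{W}^{k}.
\end{equation*}

\begin{theorem}[\cite{Krivulin2015}]
\label{T-ineq}
The inequality $\bm{W}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr\bm{W}\leq\mathbb{1}$. In that case, its regular solutions are the vectors $\bm{W}^{\ast}\bm{u}$ with $\bm{u}$ regular.
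\end{theorem}

The digraph of $\bm{W}$ has an arc $i\to j$ of weight $w_{ij}$ whenever $w_{ij}\ne\mathbb{0}$. The weight of a walk is the tropical product of the weights of its arcs, and the empty walk has weight $\mathbb{1}$. The spectral radius of $\bm{W}$ is nonzero exactly when the digraph has a cycle. If $\Tr\bm{W}\leq\mathbb{1}$, then $\Tr\bm{W}$ is the largest weight of a nonempty closed walk, and $(\bm{W}^{\ast})_{ij}$ is the largest weight of a walk from $i$ to $j$.

\subsection{Identities for traces and Kleene stars}

Suppose that $\Tr\bm{W}\leq\mathbb{1}$. We call a walk \emph{tight} if it has the largest weight among the walks with the same ends and, subject to this, the fewest arcs. A tight walk repeats no node, and its subwalks are tight. A set $S$ of nodes is an \emph{$\ell$-hub set} if, whenever there is a tight walk with $\ell$ arcs from $i$ to $j$, some such walk visits $S$. This is a variant of the notion used in \cite{Karczmarz2021}.

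\begin{lemma}
\label{L-hub}
Let $\Tr\bm{W}\leq\mathbb{1}$, and let $S$ be an $\ell$-hub set with $\ell\geq1$. Put $\bm{Q}=(\bm{I}\oplus\bm{W})^{3\ell}$ and $\bm{P}=\bm{W}\bm{Q}$. Let $\bm{V}$ agree with $\bm{P}$ on $S\times S$ and be $\mathbb{0}$ elsewhere. Then
\begin{equation*}
\Tr\bm{W}=\tr\bm{P}\oplus\Tr\bm{V},
\qquad
\bm{W}^{\ast}=\bm{Q}\bm{V}^{\ast}\bm{Q}.
\end{equation*}
\end{lemma}

\begin{proof}
The entries of $\bm{Q}$ are the largest weights of walks with at most $3\ell$ arcs, and those of $\bm{P}$ are the largest weights of nonempty walks with at most $3\ell+1$ arcs. Hence, in both identities, the right side does not exceed the left.

Take a tight walk from $i$ to $j$. If it has fewer than $\ell$ arcs, its weight is at most $\bm{Q}_{ij}$. Otherwise, cut it into blocks of $\ell$ arcs and a shorter remainder. Each block is tight, so we can replace it by a walk of the same weight and length that visits $S$. Mark one visit to $S$ in each block. The marks divide the new walk into pieces of at most $2\ell$ arcs. The first and last pieces are bounded by entries of $\bm{Q}$, and the other nonempty pieces by entries of $\bm{V}$. Thus $\bm{W}^{\ast}\leq\bm{Q}\bm{V}^{\ast}\bm{Q}$.

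If $\Tr\bm{W}\ne\mathbb{0}$, take a nonempty closed walk of weight $\Tr\bm{W}$ with the fewest arcs. If it has at most $\ell$ arcs, its weight is at most $\tr\bm{P}$. Otherwise, cut it into blocks as before. Each block is tight, since otherwise replacing it would give a nonempty closed walk that is heavier, or equally heavy and shorter. After the same replacement and marking, cyclically consecutive marks are at most $3\ell$ arcs apart. Therefore $\Tr\bm{W}\leq\Tr\bm{V}$.
\end{proof}

\section{Multiplication of tropical polynomials}
\label{S-MP}

A polynomial in the regular vector $\bm{s}=(s_{1},\ldots,s_{m})$ is a finite sum
\begin{equation*}
p(\bm{s})
=
\bigoplus_{\bm{z}}p_{\bm{z}}s_{1}^{z_{1}}\cdots s_{m}^{z_{m}}
=
\max_{\bm{z}}\bigl(p_{\bm{z}}+\langle\bm{z},\bm{s}\rangle\bigr)
\end{equation*}
over nonnegative integer vectors $\bm{z}$. Its terms are the summands with $p_{\bm{z}}\ne\mathbb{0}$, and the degree of a term is $z_{1}+\cdots+z_{m}$. Two polynomials are \emph{equivalent} if they define the same function.

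Polynomials of degree at most $d$ are added in $O(d^{m})$ operations, whereas multiplying them term by term takes $O(d^{2m})$. The purpose of this section is to find a polynomial equivalent to the product in $d^{m}(\log d)^{O(1)}$ operations.

We call an algorithm a \emph{linear procedure} if it handles real numbers only by addition, multiplication by rationals and comparison. It may read stored data. Along any branch of cost $T$, each real number computed is an affine function of the input whose slopes are rationals of bit length $T^{O(1)}$.

\subsection{Two search procedures}

The first procedure is a cutting plane method that queries integer points only, in the manner of \cite{Oertel2014,Basu2015}. We round its cuts as in \cite{Frank1987} to make it linear. We use two classical facts.

First, for a rational polytope in fixed dimension, one can find in polynomial time either an integer point in it or a nonzero integer vector $\bm{h}$ such that $\langle\bm{h},\cdot\rangle$ varies by $O(1)$ on it. As a consequence, integer programming in fixed dimension takes polynomial time (Lenstra; see \cite[Section~18.4]{Schrijver1986}). Second, a closed half-space that contains the centroid of a convex body contains at least $1/e$ of its volume \cite{Grunbaum1960}.

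\begin{lemma}
\label{L-lattice}
Let $K\subset\mathbb{R}^{r}$, $r\leq m$, be a polytope given by rational inequalities of total bit length $b$. Suppose that, for each integer point $\bm{z}\in K$, an oracle returns a real number $\psi(\bm{z})$ and a real vector $\bm{g}_{\bm{z}}$ such that
\begin{equation}
\psi(\bm{y})\leq\psi(\bm{z})+\langle\bm{y}-\bm{z},\bm{g}_{\bm{z}}\rangle
\quad\text{for all integer points }\bm{y}\in K.
\label{I-oracle}
\end{equation}
Then a linear procedure with $b^{O(1)}$ operations and oracle calls finds an integer maximizer of $\psi$ on $K$, or reports that $K$ has no integer point.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. The integer points of a rational hyperplane, if there are any, can be written in polynomial time as $\bm{y}_{0}+\bm{U}\bm{w}$ with $\bm{w}\in\mathbb{Z}^{r-1}$ \cite[Section~5.3]{Schrijver1986}. In the coordinates $\bm{w}$, inequality \eqref{I-oracle} holds with the ordinary product $\bm{U}^{T}\bm{g}_{\bm{z}}$ in place of $\bm{g}_{\bm{z}}$. By induction, we can therefore solve the problem on any hyperplane of bit length $b^{O(1)}$. In particular, we may assume that $K$ has dimension $r$. Let $D=2^{O(b)}$ be a positive integer that bounds the diameter of $K$ in the norm $\|\cdot\|_{1}$.

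We first construct a cut at an integer point $\bm{z}\in K$. If $\bm{g}=\bm{g}_{\bm{z}}$ vanishes, then $\bm{z}$ is a maximizer. Otherwise, put $\gamma=\|\bm{g}\|_{\infty}$. Bisection, which only compares entries of $\bm{g}$ with rational multiples of $\gamma$, gives a rational vector $\tilde{\bm{g}}$ with $\|\tilde{\bm{g}}-\bm{g}/\gamma\|_{\infty}\leq(4D)^{-r-1}$. By Dirichlet's approximation theorem, there are an integer $q$ and an integer vector $\bm{v}$ with
\begin{equation*}
1\leq q\leq(4D)^{r},
\qquad
\|q\tilde{\bm{g}}-\bm{v}\|_{\infty}\leq1/(4D).
\end{equation*}
We find them by integer programming in dimension $r+1$. Then $\|q\bm{g}/\gamma-\bm{v}\|_{\infty}\leq1/(2D)$, so $\bm{v}$ is nonzero and has bit length $O(b)$. If an integer point $\bm{y}\in K$ has $\psi(\bm{y})>\psi(\bm{z})$, then $\langle\bm{y}-\bm{z},\bm{g}\rangle>0$, and hence $\langle\bm{y}-\bm{z},\bm{v}\rangle>-1/2$. By integrality,
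\begin{equation}
\langle\bm{y}-\bm{z},\bm{v}\rangle\geq0.
\label{I-cut}
\end{equation}

We now maintain a polytope $K'$, initially $K$, that contains every integer point of $K$ better than all those queried so far. We compute its centroid $\bm{c}$ by triangulation and apply the first fact above to $(K'+\bm{c})/2$. If this gives a vector $\bm{h}$, the integer points of $K'$ lie on $O(1)$ hyperplanes. We solve the problem on each of them and return the best point seen.

Otherwise, we obtain an integer point $\bm{z}=(\bm{a}+\bm{c})/2$ with $\bm{a}\in K'$, and add the cut \eqref{I-cut} to $K'$. The body $(K'+\bm{a})/2$ lies in $K'$ and has centroid $\bm{z}$. Each side of the cut therefore holds at least $2^{-r}/e$ of the volume of $K'$. Thus $K'$ keeps dimension $r$ and loses a constant fraction of its volume. Its vertices always have bit length $O(b)$, so its volume stays between $2^{-O(b)}$ and $2^{O(b)}$. Consequently, there are only $O(b)$ cuts.
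\end{proof}

The second procedure is the parametric search of Megiddo \cite{Megiddo1979}, nested as in \cite{Norton1992}. We need a version that returns a relatively interior minimizer. Let $\Delta=[-R,R]^{m}$ with $R>0$.

\begin{lemma}
\label{L-search}
Let $f$ be a convex piecewise linear function on $\Delta$ that is evaluated by a linear procedure of cost $T$. Then a point in the relative interior of the set of minimizers of $f$ can be found at cost $T^{O(1)}$.
\end{lemma}

\begin{proof}
Consider first a function of one variable, with least minimizer $\sigma^{\ast}$. Running the procedure at $\sigma\pm\eta$, with $\eta$ a symbolic positive infinitesimal, gives the one-sided derivatives at $\sigma$. Their signs tell whether $\sigma^{\ast}$ is less than, equal to or greater than $\sigma$.

Compare $\sigma^{\ast}$ with $\pm R$, and then run the procedure on the unknown input $\sigma^{\ast}$, storing every real number as an affine function of it. Each comparison is either independent of $\sigma^{\ast}$ or amounts to comparing it with a known number, which we can do. Some comparison of the latter kind, or one of the first two, must give equality and reveal $\sigma^{\ast}$. Otherwise, $f$ would be affine on an open interval around its least minimizer, which is impossible. The greatest minimizer is found in the same way. The whole computation is a linear procedure of cost $T^{O(1)}$.

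In general, let $f_{k}(s_{1},\ldots,s_{k})$ be the minimum of $f$ over the remaining variables. This function is convex and piecewise linear. By downward induction on $k$, it is evaluated by a linear procedure of cost $T^{O(1)}$. For $k=1,\ldots,m$, choose $s_{k}$ as the midpoint of the interval of minimizers of $f_{k}(s_{1},\ldots,s_{k-1},\cdot)$. This interval is a fiber of the projection of the set of minimizers of $f$ onto the first $k$ coordinates. A relatively interior point of a fiber over a relatively interior point is itself relatively interior \cite[Theorem~6.8]{Rockafellar1970}, which completes the proof.
\end{proof}

\subsection{Evaluation and multiplication}

Let $p$ be a nonzero polynomial whose exponents lie in a box $Y$ of integer points. A \emph{table} of $p$ on $\Delta$ stores, for every $\bm{z}\in Y$, the number
\begin{equation*}
c_{\bm{z}}=\min_{\bm{s}\in\Delta}\bigl(p(\bm{s})-\langle\bm{z},\bm{s}\rangle\bigr)
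\end{equation*}
and a point $\bm{s}_{\bm{z}}$ at which the minimum is attained.

\begin{lemma}
\label{L-table}
Let $Y\subset\{0,\ldots,d\}^{m}$ with $d\geq2$. A table of $p$ can be built in $d^{m}(\log d)^{O(1)}$ operations. Given the table and $\bm{s}\in\Delta$, a linear procedure of cost $(\log d)^{O(1)}$ returns $p(\bm{s})$ and a subgradient at $\bm{s}$ of the restriction of $p$ to $\Delta$.
\end{lemma}

\begin{proof}
Put $\psi(\bm{y})=c_{\bm{y}}+\langle\bm{y},\bm{s}\rangle$. We have $c_{\bm{y}}\geq p_{\bm{y}}$, and the function $c_{\bm{y}}+\langle\bm{y},\cdot\rangle$ is at most $p$ on $\Delta$. Hence the maximum of $\psi$ on $Y$ is $p(\bm{s})$, and every maximizer is a subgradient. Moreover,
\begin{equation*}
c_{\bm{y}}
\leq
p(\bm{s}_{\bm{z}})-\langle\bm{y},\bm{s}_{\bm{z}}\rangle
=
c_{\bm{z}}-\langle\bm{y}-\bm{z},\bm{s}_{\bm{z}}\rangle,
\end{equation*}
which gives \eqref{I-oracle} with $\bm{g}_{\bm{z}}=\bm{s}-\bm{s}_{\bm{z}}$. The second assertion now follows from Lemma~\ref{L-lattice}.

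If $Y$ is a single point, the table is immediate. Otherwise, halve $Y$ along its longest side and recursively build tables for the two parts of $p$, omitting a part that is zero. These tables evaluate $p$ at cost $(\log d)^{O(1)}$. By Lemma~\ref{L-search}, each entry of the table of $p$ is then found at cost $(\log d)^{O(1)}$. This cost does not grow with the depth of the recursion, because an evaluation reads only the two finished tables. There are $O(\log d)$ levels, each with $O(d^{m})$ entries.
\end{proof}

\begin{lemma}
\label{L-product}
Let $p$ and $q$ be polynomials of degree at most $d$, where $d\geq2$. In $d^{m}(\log d)^{O(1)}$ operations, one can find a polynomial equivalent to their product, each term of which is given as the product of a term of $p$ and a term of $q$.
\end{lemma}

\begin{proof}
We may assume that both polynomials are nonzero. Let $a$ bound the absolute values of their finite coefficients. For a term of the formal product with exponent $\bm{z}$, let $C_{\bm{z}}$ be the polyhedron on which this term is maximal. Call the term essential if $C_{\bm{z}}$ has dimension $m$. The product is equivalent to the sum of its essential terms.

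The inequalities defining $C_{\bm{z}}$ have integer coefficients bounded by $2d$ and right sides bounded by $4a$ in absolute value. By Cramer's rule, a nonempty $C_{\bm{z}}$ meets the interior of $\Delta$ if we take $R=4a\,m!\,(2d)^{m}+1$. For this $R$, we build tables of $p$ and $q$.

For each $\bm{z}\in\{0,\ldots,2d\}^{m}$, we use Lemma~\ref{L-search} to find a relatively interior minimizer $\bm{s}^{\ast}$ of $p(\bm{s})+q(\bm{s})-\langle\bm{z},\bm{s}\rangle$ on $\Delta$. The tables give subgradients $\bm{y}$ of $p$ and $\bm{y}'$ of $q$ at $\bm{s}^{\ast}$. If $\bm{y}+\bm{y}'=\bm{z}$, and $p$ and $q$ have terms with exponents $\bm{y}$ and $\bm{y}'$, we output the product of these terms. The total cost is as claimed.

It remains to check that every essential term is output. For such a term, the set of minimizers is $C_{\bm{z}}\cap\Delta$, which has dimension $m$, so $\bm{s}^{\ast}$ is an interior point of it. Near $\bm{s}^{\ast}$, the convex functions $p$ and $q$ have an affine sum with gradient $\bm{z}$, and thus both are affine. Their gradients must be $\bm{y}$ and $\bm{y}'$, and these are the exponents of the terms of $p$ and $q$ that are maximal at $\bm{s}^{\ast}$. The product of the two terms is the essential term in question.
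\end{proof}

\section{Unconstrained multi-objective optimization problem}
\label{S-MO}

Given matrices $\bm{A}_{1},\ldots,\bm{A}_{m}\in\mathbb{X}^{n\times n}$, we seek the regular vectors $\bm{x}$ that
\begin{equation}
\text{minimize}\quad
(\bm{x}^{-}\bm{A}_{1}\bm{x},\ \ldots,\ \bm{x}^{-}\bm{A}_{m}\bm{x}).
\label{P-main}
\end{equation}
With a regular vector $\bm{\alpha}$ of objective values, we always associate the vector $\bm{s}=(\alpha_{1}^{-1},\ldots,\alpha_{m}^{-1})$. For a polynomial $\varphi$, let $\varphi_{k}$ denote the sum of those of its terms that contain $s_{k}$.

\subsection{Complete solution}

\begin{theorem}
\label{T-main}
Let $\bm{A}_{1},\ldots,\bm{A}_{m}$ have nonzero spectral radii. There is a deterministic algorithm that takes
\begin{equation*}
n^{3}(\log n)^{O(1)}\ \text{ operations if }m=2,
\qquad
n^{m+o(1)}\ \text{ operations if }m\geq3,
\end{equation*}
and computes a polynomial $\varphi$ and polynomial matrices $\bm{Q}_{0},\ldots,\bm{Q}_{\tau}$, with $n^{m+o(1)}$ terms in all, that have the following properties.
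\begin{enumerate}
\item The Pareto frontier of problem \eqref{P-main} consists of the vectors $\bm{\alpha}$ for which
\begin{equation*}
\varphi_{1}(\bm{s})=\cdots=\varphi_{m}(\bm{s})=\mathbb{1}.
\end{equation*}
If $m=2$, the algorithm also lists the vertices of the frontier in order.
\item For $\bm{\alpha}$ on the frontier, the Pareto-optimal solutions with objective values $\bm{\alpha}$ are exactly the vectors
\begin{equation*}
\bm{x}=\bm{Q}_{0}(\bm{s})\cdots\bm{Q}_{\tau}(\bm{s})\,\bm{Q}_{\tau}(\bm{s})\cdots\bm{Q}_{0}(\bm{s})\,\bm{u},
\qquad
\bm{u}\text{ regular}.
\end{equation*}
\item Once the algorithm has run, testing whether a given $\bm{\alpha}$ is on the frontier takes $(\log n)^{O(1)}$ operations, and calculating $\bm{x}$ from $\bm{\alpha}$ and $\bm{u}$ takes $n^{2}(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the parametrization used in \cite{Krivulin2020}. The inequalities $\bm{x}^{-}\bm{A}_{k}\bm{x}\leq\alpha_{k}$ are together equivalent to $\bm{W}_{0}(\bm{s})\bm{x}\leq\bm{x}$, where
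\begin{equation*}
\bm{W}_{0}(\bm{s})=s_{1}\bm{A}_{1}\oplus\cdots\oplus s_{m}\bm{A}_{m}.
\end{equation*}
By Theorem~\ref{T-ineq}, the vector $\bm{\alpha}$ is feasible if and only if $\bm{s}$ belongs to
\begin{equation*}
F=\{\bm{s}:\Tr\bm{W}_{0}(\bm{s})\leq\mathbb{1}\}.
\end{equation*}
The frontier corresponds to the maximal points of $F$. At such a point the inequalities can hold only as equalities, so the solutions are the vectors $\bm{W}_{0}(\bm{s})^{\ast}\bm{u}$.

\emph{The algorithm.} Let $L$ be the least power of two with $L\geq(5m+3)\log_{2}n$, and put
\begin{equation*}
\ell_{t}=L^{t+2},
\qquad
D_{t}=L^{t(t+1)/2},
\qquad
d_{t}=L^{2t}D_{t}.
\end{equation*}
Stage $t=0,1,\ldots$ receives a nonempty set $S_{t}$ and a polynomial matrix $\bm{W}_{t}$ that is $\mathbb{0}$ outside $S_{t}\times S_{t}$. Initially, $S_{0}=\{1,\ldots,n\}$. Only the blocks on $S_{t}\times S_{t}$ need to be calculated, and all products of entries are taken by Lemma~\ref{L-product}.

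First, we compute $(\bm{I}\oplus\bm{W}_{t})^{\ell_{t}}$ by repeated squaring. With each term that is kept, we record the intermediate index and the two terms from which it arose. A term of the final entry $(i,j)$ then unfolds into $\ell_{t}$ terms of $\bm{I}\oplus\bm{W}_{t}$. Dropping those that come from $\bm{I}$ leaves a walk from $i$ to $j$ with at most $\ell_{t}$ arcs, which we call the witness of the term. For every $\bm{s}$, the weight of the witness in $\bm{W}_{t}(\bm{s})$ is at least the value of the term.

Next, let $\mathcal{H}_{t}$ be the family of witnesses that have $\ell_{t}+1$ distinct nodes. We choose a set $S_{t+1}\subset S_{t}$ that meets all of them by the greedy rule, which repeatedly takes a node lying on the most witnesses not yet met.

Finally, we compute
\begin{equation*}
\bm{Q}_{t}=(\bm{I}\oplus\bm{W}_{t})^{3\ell_{t}},
\qquad
\bm{P}_{t}=\bm{W}_{t}\bm{Q}_{t},
\end{equation*}
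and let $\bm{W}_{t+1}$ agree with $\bm{P}_{t}$ on $S_{t+1}\times S_{t+1}$ and be $\mathbb{0}$ elsewhere. We stop after the first stage $\tau$ for which $S_{\tau+1}$ is empty, and put
\begin{equation*}
\varphi=\tr\bm{P}_{0}\oplus\cdots\oplus\tr\bm{P}_{\tau}.
\end{equation*}
By induction, no entry of $\bm{W}_{t}$ or $\bm{P}_{t}$ has a constant term, and so neither has $\varphi$.

\emph{Orders and degrees.} Write $N_{t}=|S_{t}|$. We claim that
\begin{equation}
N_{t}\leq n/D_{t},
\qquad
\deg\bm{W}_{t}\leq d_{t}.
\label{I-sizes}
\end{equation}
This is clear for $t=0$. If it holds for $t$, then all polynomials at stage $t$ have degree at most $(3\ell_{t}+1)d_{t}\leq L\ell_{t}d_{t}=d_{t+1}$.

If $\mathcal{H}_{t}$ is empty, so is $S_{t+1}$. Otherwise, $\ell_{t}<N_{t}\leq n$ and $d_{t}\leq D_{t}^{3}\leq n^{3}$, which gives $|\mathcal{H}_{t}|\leq n^{2}(n^{4}+1)^{m}\leq n^{5m+2}$. Each greedy choice meets at least the fraction $\ell_{t}/N_{t}$ of the remaining witnesses. Hence
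\begin{equation*}
N_{t+1}
\leq
\frac{N_{t}}{\ell_{t}}\ln|\mathcal{H}_{t}|+1
\leq
\frac{N_{t}L}{\ell_{t}}
\leq
\frac{n}{D_{t+1}},
\end{equation*}
which proves \eqref{I-sizes}. In particular, $D_{\tau}\leq n$. Thus $\tau\leq(2\log n/\log L)^{1/2}$ and
\begin{equation}
L^{\tau+1}=\exp O\bigl((\log n\log L)^{1/2}\bigr)=n^{o(1)}.
\label{E-overhead}
\end{equation}

\emph{Correctness.} Suppose that $\Tr\bm{W}_{t}(\bm{s})\leq\mathbb{1}$, and that $\bm{W}_{t}(\bm{s})$ has a tight walk with $\ell_{t}$ arcs from $i$ to $j$. Then the matrices $(\bm{I}\oplus\bm{W}_{t}(\bm{s}))^{\ell_{t}}$ and $\bm{W}_{t}(\bm{s})^{\ast}$ have the same entry $(i,j)$. The witness of a term that attains this entry at $\bm{s}$ has the largest possible weight and at most $\ell_{t}$ arcs. It is therefore a tight walk with $\ell_{t}$ arcs, so it belongs to $\mathcal{H}_{t}$ and visits $S_{t+1}$. This shows that the single set $S_{t+1}$ is an $\ell_{t}$-hub set for all such $\bm{s}$.

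For $\bm{s}\in F$, we can now apply Lemma~\ref{L-hub} at stages $0,\ldots,\tau$ in turn, since its first identity passes the condition $\Tr\bm{W}_{t}(\bm{s})\leq\mathbb{1}$ on to the next stage. As $\bm{W}_{\tau+1}$ is the zero matrix, we obtain
\begin{equation}
\Tr\bm{W}_{0}=\varphi,
\qquad
\bm{W}_{0}^{\ast}=\bm{Q}_{0}\cdots\bm{Q}_{\tau}\bm{Q}_{\tau}\cdots\bm{Q}_{0}
\qquad\text{on }F.
\label{E-onF}
\end{equation}
The second identity proves property~2.

These identities need not hold outside $F$, but $\varphi$ still recognizes $F$. Indeed, if $\bm{s}\notin F$, then by continuity there is $\lambda>0$ such that the point $\bm{s}'=\bm{s}-(\lambda,\ldots,\lambda)$ has $\Tr\bm{W}_{0}(\bm{s}')=0$. Then $\varphi(\bm{s}')=0$. Since $\varphi$ has no constant term, $\varphi(\bm{s})\geq\lambda>0$. Consequently,
\begin{equation}
F=\{\bm{s}:\varphi(\bm{s})\leq\mathbb{1}\}.
\label{E-F}
\end{equation}

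We have $\varphi=\varphi_{1}\oplus\cdots\oplus\varphi_{m}$. The set $F$ is closed downward, so a point of $F$ is maximal if and only if no single coordinate can be increased within $F$. By \eqref{E-F}, the coordinate $s_{k}$ can be increased exactly when $\varphi_{k}(\bm{s})<\mathbb{1}$. This gives the description in property~1.

\emph{Cost.} Stage $t$ performs $O(\log\ell_{t})$ matrix products, each of which costs $N_{t}^{3}d_{t+1}^{m}L^{O(1)}$ by Lemma~\ref{L-product}. Unfolding the witnesses and running the greedy rule, with a counter for each node, costs $N_{t}^{2}d_{t+1}^{m}\ell_{t}L^{O(1)}$. Since $d_{t+1}=L^{3t+3}D_{t}$, it follows from \eqref{I-sizes} that the stage costs at most
\begin{equation}
n^{3}D_{t}^{m-3}L^{c(t+1)},
\label{E-stage}
\end{equation}
where $c$ depends only on $m$.

If $m=2$, this equals $n^{3}L^{(t+1)(c-t/2)}$, and the exponent of $L$ is bounded above independently of $t$. If $m\geq3$, it is at most $n^{m+o(1)}$ by \eqref{E-overhead} and the inequality $D_{t}\leq n$. Summing over the $O(\log n)$ stages gives the stated time. In the same way, stage $t$ produces at most $n^{2+o(1)}D_{t}^{m-2}\leq n^{m+o(1)}$ terms.

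If $m=2$, formula \eqref{E-F} presents $F$ as an intersection of $n^{2+o(1)}$ half-planes. Sorting them by slope and scanning them gives the vertices in $n^{2+o(1)}$ operations.

\emph{Queries.} Let $a$ bound the absolute values of the finite entries of the matrices, and let $\bm{\alpha}$ be on the frontier. Since each $\bm{A}_{k}$ has a cycle, $\alpha_{k}\geq-a$ for all $k$. Since $s_{k}$ cannot be increased, some term of $\Tr\bm{W}_{0}$ with $z_{k}\geq1$ has value $0$ at $\bm{s}$. This term has degree at most $n$ and coefficient at most $na$, whence $\alpha_{k}\leq2na$.

The maximal points of $F$ thus lie in the box $\Delta$ with $R=2na+1$. We finish the algorithm by building tables on this box for all $\varphi_{k}$ and all nonzero entries of the matrices $\bm{Q}_{t}$. By Lemma~\ref{L-table}, this takes $n^{m+o(1)}$ operations, and each of these polynomials can then be evaluated in $(\log n)^{O(1)}$. The vector $\bm{x}$ is obtained by $2\tau+2$ multiplications of a matrix by a vector, which proves property~3.
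\end{proof}

\subsection{Subcubic solution for two objectives}

When $m=2$, the bound \eqref{E-stage} is largest at the early stages, where the degrees are small. These stages can be accelerated by fast multiplication of scalar matrices. Alman and Vassilevska Williams \cite{Alman2026} discovered that the tropical product can be computed in truly subcubic time. We use the deterministic version for real entries \cite{Chan2026,Essayag2026}: for some $\varepsilon>0$, the max-plus product of two real matrices of order $n$ takes $O(n^{3-\varepsilon})$ time on a real RAM. Infinite entries can be replaced by sufficiently small real numbers.

\begin{theorem}
\label{T-subcubic}
Let $m=2$ and $\mathbb{X}=\mathbb{R}_{\max,+}$. If matrices of order $n$ can be multiplied in $O(n^{3-\varepsilon})$ time, where $0<\varepsilon\leq1$, then Theorem~\ref{T-main} holds with running time $n^{3-\delta+o(1)}$, where $\delta=\varepsilon/(2+2\varepsilon)$. In particular, the complete solution can be computed deterministically in truly subcubic time on a real RAM.
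\end{theorem}

\begin{proof}
By \eqref{I-sizes} and \eqref{E-overhead}, we have $d_{t+1}\leq D_{t}n^{o(1)}$ and $N_{t}d_{t+1}\leq n^{1+o(1)}$. All work other than the matrix products therefore takes $n^{2+o(1)}$ time. By \eqref{E-stage}, a stage with $D_{t}\geq n^{\delta}$ takes at most $n^{3-\delta+o(1)}$.

At a stage with $D_{t}<n^{\delta}$, we regard each polynomial matrix as a polynomial with scalar matrices as coefficients, and multiply term by term. This requires $O(d_{t+1}^{4})$ products of scalar matrices. We split these matrices into blocks of order $b=\lceil n^{1-\delta}/D_{t}\rceil$, with $O(n^{\delta})$ blocks on a side, and multiply the blocks by the fast algorithm. The time is
\begin{equation*}
O(d_{t+1}^{4}n^{3\delta}b^{3-\varepsilon})
\leq
D_{t}^{1+\varepsilon}n^{3-\varepsilon+\varepsilon\delta+o(1)}
\leq
n^{3-\varepsilon+\delta+2\varepsilon\delta+o(1)}
=
n^{3-\delta+o(1)}.
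\end{equation*}

For each of the $n^{2+o(1)}$ resulting terms, we remember the pair of exponents and the pair of blocks that gave its coefficient. Scanning $b$ indices then recovers the intermediate index needed for the witness. This also takes at most $n^{3-\delta+o(1)}$ time.
\end{proof}

\subsection{Randomized computation of the frontier}

If only the frontier is wanted, randomization gives a simpler algorithm and removes the factor $n^{o(1)}$ in favor of a power of $\log n$.

Renumber the indices uniformly at random, and put $e_{r}=\min\{n,\lceil(2m+3)(n/r)\ln n\rceil\}$. Start with $(w_{ij})=\bm{W}_{0}$ and $\varphi=\mathbb{0}$. For $r=n,\ldots,1$, perform the elimination step
\begin{equation*}
\varphi\leftarrow\varphi\oplus w_{rr},
\qquad
w_{ij}\leftarrow w_{ij}\oplus w_{ir}w_{rj}
\quad(i,j<r).
\end{equation*}
Here the products are taken by Lemma~\ref{L-product}, and the terms of degree above $e_{r-1}$ are deleted from the new entries.

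\begin{proposition}
\label{P-random}
This algorithm takes $n^{\max(3,m)}(\log n)^{O(1)}$ operations. With probability at least $1-1/n$, its output satisfies \eqref{E-F}, and hence describes the frontier as in Theorem~\ref{T-main}.
\end{proposition}

\begin{proof}
The cost is $\sum_{r}r^{2}e_{r}^{m}(\log n)^{O(1)}$, which is as claimed.

Regard each arc of a walk as taken from a specified matrix $\bm{A}_{k}$, so that the weight of the walk is a monomial in $\bm{s}$. Every term computed is the monomial of a nonempty walk, and so $\varphi\leq\Tr\bm{W}_{0}$ on $F$. Before the renumbering, fix for each exponent an elementary cycle with the largest coefficient, if there is one.

Any given $e_{r}<n$ nodes all receive numbers above $r$ with probability at most $(1-r/n)^{e_{r}}\leq n^{-2m-3}$. We take a union bound over at most $(n+1)^{m}$ cycles, $n$ starting nodes and $n$ values of $r$. With probability at least $1-1/n$, on every fixed cycle and for every $r$, each segment between cyclically consecutive nodes numbered at most $r$ has at most $e_{r}$ arcs. Assume that this event occurs.

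Take $\bm{s}$ with $\Tr\bm{W}_{0}(\bm{s})<\mathbb{1}$ at which distinct monomials of walks have distinct values. Such points are dense in $F$. One of the fixed cycles has weight $\Tr\bm{W}_{0}(\bm{s})$. Each of its segments is a heaviest nonempty walk between its ends, so its monomial is the only one of maximal value at $\bm{s}$ among these walks. This monomial cannot be lost in an addition or in passing to an equivalent product, and its degree is small enough to escape deletion.

By induction, just before step $r$, the monomial of each segment between consecutive nodes $i,j\leq r$ is a term of $w_{ij}$. When $r$ is the least node of the cycle, the monomial of the whole cycle enters $\varphi$. Thus $\varphi=\Tr\bm{W}_{0}$ on a dense subset of $F$, and on all of $F$ by continuity. Equality \eqref{E-F} follows as before.
\end{proof}

For $m=2$, this algorithm can do without Section~\ref{S-MP}. Polynomials of degree $d$ in one variable are multiplied up to equivalence in $O(d)$ operations, by forming the concave envelopes of their coefficients and merging the slopes. Grouping terms by the power of $s_{1}$ gives a product in two variables in $O(d^{3})$ operations. The frontier is then found in $O(\sum_{r}r^{2}e_{r}^{3})=O(n^{3}\log^{4}n)$ arithmetic operations.

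\section{Examples of hard problems}
\label{S-EX}

We give two examples that limit further improvement. They are written over $\mathbb{R}_{\max,+}$ in ordinary arithmetic, apart from matrix products. A vector $\bm{\alpha}$ is feasible exactly when the arcs with weights $a_{ij}^{(k)}-\alpha_{k}$ form no positive cycle.

In both examples, the digraph of each single matrix is acyclic. Such matrices can be converted into reciprocal ones, which in this notation are finite and skew-symmetric. Let $a$ bound in absolute value the finite entries and the coordinates of all $\bm{\alpha}$ in a given bounded region, and put $M=2na+1$. Add $M$ to every finite entry, put the opposite number in the transposed position, and fill the remaining positions with $0$.

At the point $\bm{\alpha}+(M,\ldots,M)$, the original arcs have their former weights, which are at most $2a$. The new arcs have weights at most $2a-M$, so every elementary cycle with a new arc is negative. Within the given region, the feasible set is thus merely translated. Both examples therefore apply to pairwise comparison matrices.

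\begin{example}
\label{X-size}
We show that the frontier can have $\Omega(n^{m})$ facets. Take $n=mp$ nodes $v_{i}^{k}$ with $1\leq k\leq m$ and $1\leq i\leq p$, and read the upper index $m+1$ as $1$. For a small $\eta>0$, define the following arcs.
\begin{itemize}
\item $\bm{A}_{1}$ has arcs $v_{i}^{1}\to v_{i+1}^{1}$ of weight $0$, and arcs $v_{i}^{1}\to v_{j}^{2}$ of weight $2\sqrt{ij}$ for coprime $i,j$.
\item $\bm{A}_{2}$ has arcs $v_{i+1}^{2}\to v_{i}^{2}$ and $v_{1}^{2}\to v_{1}^{3}$ of weight $0$.
\item For $k\geq3$, $\bm{A}_{k}$ has arcs $v_{i}^{k}\to v_{i+1}^{k}$ of weight $0$, and arcs $v_{i}^{k}\to v_{1}^{k+1}$ of weight $-\eta i^{2}$.
\end{itemize}

The elementary cycles correspond to the vectors $\bm{z}\in\{1,\ldots,p\}^{m}$ with $z_{1},z_{2}$ coprime, where $z_{k}$ counts the arcs from $\bm{A}_{k}$. There are $\Omega(n^{m})$ such vectors, and no two are proportional. Fix one of them, $\bm{y}$, put $\theta=(\eta/y_{1})\sum_{k\geq3}y_{k}^{2}$, and take
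\begin{equation*}
\alpha_{1}=\sqrt{y_{2}/y_{1}}+\theta,
\qquad
\alpha_{2}=\sqrt{y_{1}/y_{2}},
\qquad
\alpha_{k}=-2\eta y_{k}\quad(k\geq3).
\end{equation*}
At this point, the cycle $\bm{z}$ has weight
\begin{equation*}
\Bigl(2\sqrt{z_{1}z_{2}}-z_{1}\sqrt{y_{2}/y_{1}}-z_{2}\sqrt{y_{1}/y_{2}}\Bigr)
+(y_{1}-z_{1})\theta
-\eta\sum_{k\geq3}(z_{k}-y_{k})^{2}.
\end{equation*}
The first bracket is negative unless $(z_{1},z_{2})=(y_{1},y_{2})$. For small $\eta$, the weight is therefore $0$ for $\bm{z}=\bm{y}$ and negative for all other $\bm{z}$. Near $\bm{\alpha}$, the feasible set is a half-space with the positive normal $\bm{y}$, whose boundary is part of the frontier.

Each $\bm{y}$ thus gives its own facet, and any list of inequalities defining the feasible set has $\Omega(n^{m})$ members. The exponent of the output size in Theorem~\ref{T-main} is optimal for all $m\geq2$, and that of the running time is optimal for all $m\geq3$.
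\end{example}

\begin{example}
\label{X-triangle}
We show that the frontier for $m=2$ encodes the maximum weight triangle problem. Let $\bm{X},\bm{Y},\bm{Z}$ be matrices of order $p$ with entries in $[-c,c]$, and put $K=6c+1$. Take $n=4p$ nodes $u_{i},v_{i},f_{i},g_{i}$. Let $\bm{A}_{1}$ be the path
\begin{equation*}
v_{p}\to\cdots\to v_{1}\to u_{1}\to\cdots\to u_{p}
\end{equation*}
with arcs of weight $0$. Let $\bm{A}_{2}$ have arcs $u_{i}\to f_{k}$, $f_{k}\to g_{l}$ and $g_{l}\to v_{j}$ of respective weights $X_{ik}-Ki^{2}$, $Y_{kl}$ and $Z_{lj}-Kj^{2}$.

An elementary cycle leaves the path at some $u_{i}$ and returns to it at some $v_{j}$. It has $i+j-1$ arcs from $\bm{A}_{1}$ and three from $\bm{A}_{2}$. Hence $\bm{\alpha}$ is feasible if and only if
\begin{equation*}
3\alpha_{2}\geq\max_{i,j}\bigl((\bm{X}\bm{Y}\bm{Z})_{ij}-K(i^{2}+j^{2})-(i+j-1)\alpha_{1}\bigr).
\end{equation*}
The right side strictly decreases in $\alpha_{1}$, so every point of equality is on the frontier. For $\alpha_{1}=-2Kr$ with $r\in\{1,\ldots,p\}$, the right side is
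\begin{equation*}
2Kr(r-1)+\max_{i,j}\bigl((\bm{X}\bm{Y}\bm{Z})_{ij}-K(i-r)^{2}-K(j-r)^{2}\bigr),
\end{equation*}
which equals $2Kr(r-1)+(\bm{X}\bm{Y}\bm{Z})_{rr}$ by the choice of $K$.

After the conversion to reciprocal matrices, the vertices of the frontier therefore give the maximum triangle weight $\tr(\bm{X}\bm{Y}\bm{Z})$ in $O(n^{2})$ further arithmetic operations. For polynomially bounded integer entries, a truly subcubic algorithm for this quantity yields one for the tropical matrix product \cite{Williams2018}. In this sense, Theorem~\ref{T-subcubic} cannot avoid subcubic matrix multiplication.
\end{example}

\section{Application to multi-criteria decision problem}
\label{S-AP}

Problem \eqref{P-decision} is problem \eqref{P-main} over $\mathbb{R}_{\max,\times}$. Comparison matrices are positive, so Theorem~\ref{T-main} applies to them, and Theorem~\ref{T-subcubic} applies to their logarithms. Prior bounds on the ratios of scores, which are considered for two criteria in \cite{Krivulin2021}, do not change the estimates.

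\begin{corollary}
Let $\Tr\bm{C}\leq\mathbb{1}$. Problem \eqref{P-main} under the constraint $\bm{C}\bm{x}\leq\bm{x}$ has the same frontier as the unconstrained problem with the matrices $\bm{A}_{k}\bm{C}^{\ast}$. Its Pareto-optimal solutions are the vectors $\bm{C}^{\ast}\bm{y}$, where $\bm{y}$ is Pareto-optimal for the latter problem. The bounds of Theorems~\ref{T-main} and~\ref{T-subcubic} remain valid.
\end{corollary}

\begin{proof}
Suppose that $\bm{C}\bm{x}\leq\bm{x}$ and $\bm{A}_{k}\bm{x}\leq\alpha_{k}\bm{x}$ for all $k$. Then $\bm{C}^{\ast}\bm{x}=\bm{x}$, so $\bm{y}=\bm{x}$ satisfies $\bm{A}_{k}\bm{C}^{\ast}\bm{y}\leq\alpha_{k}\bm{y}$. Conversely, if a regular $\bm{y}$ satisfies these inequalities, then $\bm{x}=\bm{C}^{\ast}\bm{y}\geq\bm{y}$ satisfies $\bm{C}\bm{x}\leq\bm{x}$ and $\bm{A}_{k}\bm{x}\leq\alpha_{k}\bm{y}\leq\alpha_{k}\bm{x}$. The two problems thus have the same feasible vectors $\bm{\alpha}$, and their solutions correspond as stated. The new matrices are obtained by $O(\log n)$ matrix products, and their spectral radii are at least those of the original ones.
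\end{proof}

This also gives the frontier under the box constraints $\bm{g}\leq\bm{x}\leq\bm{h}$ of \cite{Krivulin2022}. The objectives do not change when $\bm{x}$ is scaled, and a multiple of $\bm{x}$ lies in the box exactly when $\bm{g}\bm{h}^{-}\bm{x}\leq\bm{x}$.

\begin{example}
To illustrate the form of the description, consider the problem with four alternatives solved in \cite{Krivulin2020}. The feasible set found there is given by \eqref{E-F} with
\begin{equation*}
\varphi=8s_{1}^{3}\oplus24s_{1}^{3}s_{2}\oplus24s_{1}s_{2}^{3}\oplus8s_{2}^{3}.
\end{equation*}
The polynomial $\varphi_{1}$ consists of the first three terms, and $\varphi_{2}$ of the last three. The equations $\varphi_{1}=\varphi_{2}=1$ define the curve with vertices $\bm{\alpha}=(2,3)$, $(24^{1/4},24^{1/4})$ and $(3,2)$. At the boundary point $\bm{\alpha}=(2,4)$, we have $\varphi_{1}=1$ and $\varphi_{2}=3/4$, which shows that the second error can be reduced without increasing the first.
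\end{example}

\section{Conclusions}

We have shown that the complete Pareto solution of the bi-objective problem of \cite{Krivulin2020} can be computed in nearly cubic time over any linearly ordered idempotent semifield with rational powers, and in truly subcubic time over the reals. For each fixed $m\geq3$, the exponent of an explicit complete solution is exactly $m$. The same bounds hold under constraints on the ratios of scores.

These are asymptotic results. The powers of $\log n$ in the deterministic algorithm are large, and the saving $\delta$ is small, so the randomized elimination is the natural candidate for implementation. We have not determined the exact exponent for two objectives. Example~\ref{X-triangle} and Theorem~\ref{T-subcubic} relate it to tropical matrix multiplication in both directions, and it remains open whether the two problems have the same exponent.

\end{document}
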